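\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\SV}{\mathrm{SV}}
\newcommand{\Eg}{\mathrm{Eg}}
\newcommand{\VEg}{V_{\mathrm{Eg}}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MM}{\mathfrak{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

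\title{Optimal Online Egalitarian Learning in General Sum Repeated Matrix Games: Exact Rates and Leading Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players repeat an $m\times n$ general sum game with unknown random rewards, and each is measured against its share of the egalitarian bargaining solution (EBS). With $A=mn$ joint actions and $T$ rounds, the best known regret bounds are $O((A\ln T)^{1/3}T^{2/3})$ and $\Omega(A^{1/3}T^{2/3})$. We close this gap and find the leading constant. The minimax expected regret has order $\min\{T,A^{1/3}T^{2/3}\}$ for all $m,n\ge2$, and it equals $(1+o(1))(AT^2/(4e))^{1/3}$ as $m$, $n$ and $T/A$ grow. At confidence $1-\delta$ the optimal order is $\min\{T,(A\ln(1/\delta))^{1/3}T^{2/3}\}$, and the asymptotically optimal constant is $2^{-1/3}$. Both orders are attained without knowing $T$. On every fixed game in which each player has a unique best joint action, the same algorithm replaces the factor $(mn)^{1/3}$ by $O((m+n)^{1/3})$ for large $T$.
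\end{abstract}

\section{Introduction}
\label{sec:introduction}

Self-interested agents who meet repeatedly can often gain by cooperating. If they do not know their rewards, they must learn from play both what cooperation can produce and how to divide it. An experiment that protects one agent may then be paid for by the other. We determine the price of this conflict in two-player repeated games.

Powers, Shoham and Vu \cite{powers} ask that a learning algorithm facing a copy of itself reach an efficient outcome that leaves neither player below its maximin value. Tossou, Dimitrakakis, Rzepecki and Hofmann \cite{tossou19,tossou20} single out one such outcome, the lexicographic form of the egalitarian bargaining solution (EBS) \cite{kalai,imai}. Their regret is the larger of the two players' shortfalls from the EBS. For an $m\times n$ game with $A=mn$ joint actions, the proof of their main theorem gives a bound with leading term $12(A\ln T)^{1/3}T^{2/3}$ and failure probability of order $1/T$. They also prove a lower bound of order $A^{1/3}T^{2/3}$.

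We improve their theorem in three ways, in the same model.
\begin{enumerate}
\item \emph{Exact rates.} The optimal regret has order $A^{1/3}T^{2/3}$ in expectation and $(A\ln(1/\delta))^{1/3}T^{2/3}$ at confidence $1-\delta$, whenever these are below $T$. Neither $\ln T$ nor $\ln A$ appears, and $T$ need not be known.
\item \emph{Exact constants.} For a known horizon and large action sets, the optimal leading constants are $(4e)^{-1/3}\approx0.451$ in expectation and $2^{-1/3}\approx0.794$ at high confidence. We prove matching upper and lower bounds for both. In particular, at $\delta=1/T$ the factor $(\ln T)^{1/3}$ is necessary, and our gain there is from the constant $12$ to the best possible one.
\item \emph{Games without ties.} If each player has a unique best joint action, which holds for almost every game, our expected regret is $O((m+n)^{1/3}T^{2/3})$ for large $T$. For square games this reduces $n^{2/3}$ to $n^{1/3}$.
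\end{enumerate}
The absolute constants in our lower-order terms are large, and we make no claim about performance at short horizons.

\paragraph{Related work}
To our knowledge, the bounds of \cite{tossou19,tossou20} are the best available for this problem. DiGiovanni and Tewari \cite{digiovanni} use the EBS as a benchmark while studying a different question, non-exploitability by other kinds of opponents. H\"uy\"uk and Tekin \cite{huyuk} obtain $\tilde O(T^{2/3})$ regret for lexicographic bandits, where the priority between objectives is fixed and there is no disagreement point to learn. Hassidim, Kupfer and Singer \cite{hassidim} find an $\epsilon$-best arm among $A$ with asymptotically $A\ln(1/\delta)/(2\epsilon^2)$ samples, and show that this is optimal among elimination algorithms. The same expression underlies our constant $2^{-1/3}$, although in their problem samples are not charged to individual players.

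Our algorithm is built from known tools. Optimism for a concave function of the average reward vector is due to Agrawal and Devanur \cite{agrawal}. One of our objectives is a generalized Gini index, studied for bandits by Busa-Fekete et al.\ \cite{busa}. Our test is a one-sided version of Wald's sequential test \cite{wald}, applied to one action after another, as in the search for a biased coin \cite{karp}. Accumulating a surplus before exploring is an idea used in conservative bandits \cite{wu}. We estimate maximin values by no-regret self-play \cite{freund}, using the polynomial potential of Audibert and Bubeck \cite{audibert} and implicit exploration as analyzed by Neu \cite{neu}. Our hard games modify those of \cite{tossou19}. The main new ingredient is a dichotomy: after a cheap preliminary run, either the test has nothing to find, or the player who pays for it can be compensated in advance. This reduces every game to a single testing problem, up to lower-order terms.

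\paragraph{Paper organization}
Section \ref{sec:settings} gives the model and Section \ref{sec:algorithms} the algorithm. Section \ref{sec:theory} states the upper and lower bounds and outlines their proofs. Section \ref{sec:conclusion} lists open questions. Complete proofs are in the appendix.

\section{Background and Problem Statement}
\label{sec:settings}

We use the self-play model of \cite{tossou19}. Player 1 has $m\ge2$ actions and player 2 has $n\ge2$. The set of joint actions is $\cA$, of size $A=mn$, and $-i$ denotes the player other than $i$. In round $t$ the players choose $a_t\in\cA$ and receive $r_t=(r_t^1,r_t^2)\in[0,1]^2$. This vector is a fresh draw from an unknown distribution that depends only on $a_t$ and has mean $\mu(a_t)$. Both players observe $a_t$ and $r_t$, and both run the same algorithm.

\subsection{Solution concepts}

The long-run values that the players can achieve together form the polygon $\cC=\mathrm{conv}\{\mu(a):a\in\cA\}$.

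\begin{definition}[Maximin value]
The maximin value of player $i$ is $\SV^i=\max_{\pi^i}\min_{\pi^{-i}}\mu^i(\pi^i,\pi^{-i})$, where $\pi^i$ and $\pi^{-i}$ range over mixed actions.
\end{definition}

\begin{definition}[EBS]
Given a disagreement point $s\in[0,1]^2$, the \emph{advantage} of $x\in\cC$ is $x-s$. Among the points of $\cC$ that maximize $\min_i(x^i-s^i)$, let $\Eg(s)$ be the one that maximizes $\max_i(x^i-s^i)$. The EBS value is $\VEg=\Eg(\SV)$.
\end{definition}

The point $\Eg(s)$ exists by compactness and is unique (Proposition \ref{prop:ebs}).

\subsection{Performance criteria}

\begin{definition}[Individual rational regret]
The regret of \cite{tossou19} and its running maximum are
\[
\regret_T=\max_{i\in\{1,2\}}\sum_{t=1}^T(\VEg^i-r_t^i),\qquad \regret^*_T=\max_{0\le t\le T}\regret_t .
\]
\end{definition}

Our upper bounds hold for $\regret^*_T$ and our lower bounds for the smaller quantity $\regret_T$. Both are at most $T$.

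\begin{definition}[Minimax regret]
Let $\MM(T)$ be the infimum over algorithms of the supremum over $m\times n$ games of $\E\regret_T$. Let $\MM(T,\delta)$ be the infimum of all $R$ for which some algorithm has $\Prob(\regret_T>R)\le\delta$ in every $m\times n$ game.
\end{definition}

\begin{example}[One player pays for the other's test]
\label{ex:hard}
In the game $M_0$, one joint action $a_*$ always pays $(\frac12,1)$. Every other joint action pays a Bernoulli$(\frac12)$ reward to player 1 and $0$ to player 2. For $a\ne a_*$ and $\theta\in(0,\frac12)$, the game $M_a$ raises the Bernoulli parameter at $a$ to $\frac12+\theta$.

In all these games $\SV=(\frac12,0)$, since player 2 can avoid the column of $a$ and player 1 can avoid the row of $a_*$. The EBS advantage in $M_0$ is $(0,1)$. In $M_a$ the advantages form the triangle with vertices $(0,0)$, $(0,1)$ and $(\theta,0)$, so the EBS advantage of each player is $\theta/(1+\theta)$. Searching for $a$ costs player 2 one unit per round in $M_0$. Failing to find it costs player 1 about $\theta$ per round in $M_a$.
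\end{example}

\section{Methods Description}
\label{sec:algorithms}

\paragraph{Generic structure}
The algorithm has five stages. It \textbf{a)} estimates the maximin values; \textbf{b)} makes a short \emph{pilot} run, which yields a \emph{floor} $L$ on the advantage that both players can have; \textbf{c)} pays an \emph{advance} to the better-off player; \textbf{d)} \emph{tests} whether the worse-off player could get noticeably more than $L$; and \textbf{e)} maximizes the sum of the rewards subject to the floor.

The inputs are the horizon $T$, a confidence parameter $\ell\ge\frac12$ and a test resolution $\theta$. Put $\kappa=A\ell/T$. We require $\kappa/2\le\theta^3\le\kappa$. If $\kappa>\kappa_0:=10^{-14}$, the trivial bound $T$ already has the optimal order, and the players may act arbitrarily. Otherwise they set
\begin{gather*}
\beta=2\bigl(\kappa\ln^2(1/\kappa)\bigr)^{1/8},\qquad \lambda=\beta^2,\qquad \epsilon=\beta^3,\qquad
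B=\frac{16\ell\ln(1/\kappa)}{\epsilon},\qquad b=\frac{\ell}{4\theta},\\
N_0=\bigl\lceil((m+n)\ell)^{1/3}T^{2/3}\bigr\rceil,\qquad N=\lceil\beta^2T\rceil,\qquad N'=\lceil\beta T\rceil .
\end{gather*}
The target regret has order $\theta T$, and $\epsilon/\theta\to0$ as $\kappa\to0$. A cost of $O(\epsilon T)$ is therefore of lower order.

\subsection{Estimation of the maximin values}
\label{sec:maximin}

To estimate $\SV^i$, the players spend $N_0$ rounds in a zero-sum game in which player $i$ has loss $c_t=1-r^i_t$ and player $-i$ has loss $c_t=r_t^i$. A player with $k$ actions starts from the uniform distribution $p_1$, privately draws $j_t\sim p_t$, and updates
\[
\hat c_t(j)=\frac{c_t\,\Id\{j_t=j\}}{p_t(j)+\gamma},\qquad
p_{t+1}=\argmin_{p}\bigl\{\eta\langle p,\hat c_t\rangle+\mathcal D(p,p_t)\bigr\}.
\]
Here $p$ ranges over the simplex, $\mathcal D(p,q)=\sum_j(\sqrt{p(j)}-\sqrt{q(j)})^2/\sqrt{q(j)}$, $\eta=N_0^{-1/2}$ and $\gamma=\sqrt{\ell/(kN_0)}$. The estimate $s^i$ is the average of $r^i_t$ over these rounds.

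All later choices are deterministic functions of the public history, with ties broken by a fixed rule. The two copies of the algorithm therefore agree on each joint action without a correlating signal.

\subsection{Optimistic play for a concave objective}

Algorithm \ref{alg:optimist} steers the average advantage towards the maximum of an objective. The objectives we use are
\begin{align*}
\Phi_\lambda(x)&=\min_i x^i+\lambda\max_i x^i=\min\{x^1+\lambda x^2,\ x^2+\lambda x^1\},\qquad \Phi_0(x)=\min_ix^i,\\
\Psi_L(x)&=\begin{cases}x^1+x^2&\text{if }\min_ix^i\ge L,\\-\infty&\text{otherwise.}\end{cases}
\end{align*}
Each is concave and nondecreasing in both coordinates, and maximizing it over mixtures of joint actions is a linear program.

\begin{algorithm}[ht]
\caption{\textsc{Optimist}$(\Phi)$, using only rewards observed during the current call}
\label{alg:optimist}
\begin{algorithmic}[1]
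\State Play each $a\in\cA$ once, and set $K(a)\gets1$, $W(a)\gets0$.
\Loop
\State $\hat\mu^i(a)\gets\min\{1,\ \bar r^i(a)+\epsilon/8+B/K(a)\}$ for all $i,a$, where $\bar r(a)$ is the empirical mean.
\State Choose a distribution $\pi$ on $\cA$ maximizing $\Phi\bigl(\sum_a\pi(a)\hat\mu(a)-s\bigr)$, and set $W\gets W+\pi$.
\State For each $a$ with $W(a)>K(a)$, play $a$ once and increase $K(a)$ by one.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{The EBS policy}

Algorithm \ref{alg:main} assembles the stages. The pilot gives the better-off player a small weight $\lambda$, which keeps the pilot cheap for that player. In exchange, the floor may be too low by as much as order $\lambda$, which is far more than $\theta$. The test looks for such an error. It drops each joint action once the evidence against it is strong enough, and if this takes too long, the floor is recomputed.

\begin{algorithm}[ht]
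\caption{Egalitarian learning with a prepaid test (play stops after round $T$)}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Maximin values.} Compute $s=(s^1,s^2)$ as in Section \ref{sec:maximin}.
\State \textbf{Pilot.} Run \textsc{Optimist}$(\Phi_\lambda)$ for $N$ rounds.
\State Let $\bar x$ be the average of $r_t-s$ over the pilot, and set $L\gets\min_i\bar x^i-\epsilon$.
\State \textbf{Advance.} Run \textsc{Optimist}$(\Psi_L)$ for $N'$ rounds.
\If{$|\bar x^1-\bar x^2|>5\beta$}
\State \textbf{Test.} Let $i$ be the player with the smaller $\bar x^i$.
\For{each $a\in\cA$ in turn}
\State Play $a$ until the sum of $r_t^i-s^i-L-8\epsilon-\theta/2$ over these plays is at most $-b$.
\EndFor
\If{this loop is unfinished after $N$ rounds in total}
\State Abandon it. \textbf{Rerun:} run \textsc{Optimist}$(\Phi_0)$ for $N$ rounds.
\State Recompute $L$ as in line 3, using the rerun in place of the pilot.
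\EndIf
\EndIf
\State \textbf{Final stage.} Run \textsc{Optimist}$(\Psi_L)$ for $T$ rounds.
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}
\label{sec:theory}

We start with the geometry behind the algorithm. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

\paragraph{Properties of the EBS}
Example \ref{ex:hard} shows that the EBS is discontinuous in the rewards. It is nevertheless Lipschitz in the disagreement point. This is why the maximin values can be learned separately.

\begin{proposition}[Structure of the EBS]
\label{prop:ebs}
The point $\Eg(s)$ is unique and Pareto optimal in $\cC$. Put $v=\Eg(s)-s$.
\begin{enumerate}
\item[(a)] If $v^i<v^{-i}$, then $x^i\le v^i$ for every $x\in\cC-s$.
\item[(b)] $\|\Eg(s)-\Eg(s')\|_1\le\|s-s'\|_1$ for all $s,s'$.
\end{enumerate}
\end{proposition}

The next proposition converts a guarantee for an objective into a guarantee for each player. We write $\one=(1,1)$.

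\begin{proposition}[Nearly optimal points]
\label{prop:near}
Let $v=\Eg(s)-s$, $g=\min_iv^i$, $x\in\cC-s$ and $\xi\ge0$.
\begin{enumerate}
\item[(a)] If $0<\lambda\le1$ and $\Phi_\lambda(x)\ge\Phi_\lambda(v)-\xi$, then $v^i-x^i\le\lambda+\xi/\lambda$ for both $i$, and
\[
g-\min_ix^i\le\xi+\lambda\bigl(\max_ix^i-\max_iv^i\bigr)\le\xi+\lambda .
\]
\item[(b)] If $L\le g$ and $\Psi_L(x+\xi\one)\ge\Psi_L(v)$, then $v^i-x^i\le g-L+2\xi$ for both $i$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix \ref{app:ebs}.

\paragraph{Regret analysis}
Our main theorem holds for all $m,n\ge2$ and $T\ge1$. Its error term is
\[
\omega=\Bigl(\frac1m+\frac1n\Bigr)^{1/3}+\Bigl(\frac{A\ell}{T}\Bigr)^{1/25}.
\]

\begin{theorem}[Individual rational regret in self-play]
\label{thm:upper}
In every game, Algorithm \ref{alg:main} has the following guarantees.
\begin{enumerate}
\item[(a)] With $\ell=\frac12$ and $\theta^3=\sqrt e\,A/(4T)$,
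\[
\E\regret^*_T\le\bigl((4e)^{-1/3}+C\omega\bigr)A^{1/3}T^{2/3}.
\]
\item[(b)] For $\delta\in(0,1)$, with $\ell=\ln(4/\delta)$ and $\theta^3=A\ell/(2T)$, with probability at least $1-\delta$,
\[
\regret^*_T\le\bigl(2^{-1/3}+C\omega\bigr)\bigl(A\ln(4/\delta)\bigr)^{1/3}T^{2/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
The first stage accounts for the first term of $\omega$. The pilot and the advance cost $O(\epsilon T)$. If no test is run, the floor is within $O(\epsilon)$ of the smaller EBS advantage. If a test is run, there are two cases. In the first, no joint action gives the worse-off player an advantage above $L+8\epsilon$. The only significant cost is then the length of the test, about $A\ell/(2\theta^2)$. In the second, the advance has already given the better-off player a surplus of $2N$, which covers the test and the rerun. The only significant cost is then $GT$ when an error $G$ in the floor goes undetected, and this has probability at most $e^{-\ell(2G/\theta-1)}$. The two costs never occur together, and each tuning makes their worst values equal. The proof is in Appendix \ref{app:upper}.
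\end{proof}

Since Theorem \ref{thm:upper} controls the running maximum, restarts remove the need to know the horizon.

\begin{theorem}[Unknown horizon]
\label{thm:anytime}
Run Algorithm \ref{alg:main} afresh with horizons $1,2,4,\dots$, and let $T\ge1$. Tuning (a) gives $\E\regret^*_T\le CA^{1/3}T^{2/3}$. Tuning (b) gives $\regret^*_T\le C(A\ln(4/\delta))^{1/3}T^{2/3}$ with probability at least $1-\delta$.
\end{theorem}

On a fixed game, the test is long only if many joint actions are tied for best.

\begin{theorem}[Fixed games]
\label{thm:fixed}
Fix a game in which each of $\mu^1$ and $\mu^2$ has at most $k$ maximizers in $\cA$. With tuning (a),
\[
\limsup_{T\to\infty}\frac{\E\regret^*_T}{T^{2/3}}\le C(m+n)^{1/3}+\frac kA\Bigl(\frac{A}{4e}\Bigr)^{1/3}.
\]
For $k=1$ the right side is $O((m+n)^{1/3})$, with a constant that does not depend on the game.
\end{theorem}

Theorems \ref{thm:anytime} and \ref{thm:fixed} are proved in Appendix \ref{app:consequences}.

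\paragraph{Lower bounds for the individual rational regret}
The following bounds hold even for a central controller that chooses the joint actions. The order bound in part (a) is essentially that of \cite{tossou19}. The constants and the dependence on $\delta$ are new.

\begin{theorem}[Lower bounds]
\label{thm:lower}
There is an absolute constant $c>0$ for which the following hold, uniformly in $m,n\ge2$.
\begin{enumerate}
\item[(a)] $\MM(T)\ge c\min\{T,A^{1/3}T^{2/3}\}$. As $T/A\to\infty$,
\[
\MM(T)\ge(1-o(1))\Bigl(\frac{(A-1)T^2}{4e}\Bigr)^{1/3}.
\]
\item[(b)] $\MM(T,\delta)\ge c\min\{T,(A\ln(1/\delta))^{1/3}T^{2/3}\}$ for $\delta\le\frac18$. As $\delta\to0$ and $T/(A\ln(1/\delta))\to\infty$,
\[
\MM(T,\delta)\ge(1-o(1))\Bigl(\frac{(A-1)T^2\ln(1/\delta)}{2}\Bigr)^{1/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
In the game $M_0$ of Example \ref{ex:hard}, regret $R$ allows only about $R/(A-1)$ plays of some joint action $a$. This limits how often the algorithm can recognize $M_a$. The most damaging choice of $\theta$ is $\sqrt e\,R/T$ in expectation and just above $R/T$ at high confidence. The proof is in Appendix \ref{app:lower}.
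\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower}, with the trivial bound $T$, determine the minimax regret.

\begin{corollary}[Minimax regret]
For all $m,n\ge2$, $T\ge1$ and $\delta\le\frac18$,
\[
\MM(T)=\Theta\bigl(\min\{T,A^{1/3}T^{2/3}\}\bigr),\qquad
\MM(T,\delta)=\Theta\bigl(\min\{T,(A\ln(1/\delta))^{1/3}T^{2/3}\}\bigr).
\]
If $\min\{m,n\}\to\infty$ and $T/A\to\infty$, at any relative speed, then
\[
\MM(T)=(1+o(1))\Bigl(\frac{AT^2}{4e}\Bigr)^{1/3}.
\]
If also $\delta\to0$ and $T/(A\ln(1/\delta))\to\infty$, then $\MM(T,\delta)=(1+o(1))\bigl(\tfrac12AT^2\ln(1/\delta)\bigr)^{1/3}$.
\end{corollary}

\section{Conclusion and Future Directions}
\label{sec:conclusion}

We have found the order of the minimax regret against the EBS for all game sizes and horizons, and its leading constant for large games. In the worst case, the whole leading term is the cost of one sequential test for each joint action.

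Three questions remain. When one player has few actions, estimating the maximin values is no longer a lower-order cost in our bound, and we do not know the optimal constant. Restarts lose a constant factor, so the optimal constant for an unknown horizon is also open. Finally, we do not know whether the factor $(m+n)^{1/3}$ in Theorem \ref{thm:fixed} is needed.

\appendix

\section{Notations and terminology}
\label{app:notation}

For $x\in\mathbb R^2$, $\min x$ and $\max x$ are its smaller and larger coordinates. Inequalities between vectors are coordinatewise. Once the estimate $s$ is fixed, we write
\[
F=\cC-s,\qquad v=\Eg(s)-s,\qquad g=\min v,\qquad h=\max v .
\]
The \emph{loss} of player $i$ in a round after the first stage is $v^i-(r_t^i-s^i)$, which is at most $1$. The \emph{cost} of a stage to a player is the largest total loss of that player over an initial segment of the stage.

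In the analysis we let Algorithm \ref{alg:main} run past round $T$ to its end. Each stage reads its rewards from its own independent infinite sequence of samples for each joint action. In particular, the length $\tau\in\mathbb N\cup\{\infty\}$ that the test would have if it were never abandoned is well defined.

For $\kappa\le\kappa_0$ the parameters satisfy
\begin{gather}
\beta\le\tfrac1{10},\qquad \theta\le\tfrac1{16},\qquad N\le\tfrac98\beta^2T,\qquad N\le N'\le\tfrac98\beta T,\label{eq:p1}\\
A(b+2)\le\epsilon T,\qquad 4A/\theta\le\epsilon T,\qquad \epsilon\le C\kappa^{1/3+1/25},\label{eq:p2}\\
(A\ell/\theta^2)\bigl(2+2\ln(1/\kappa)\bigr)\le N.\label{eq:p3}
\end{gather}
For \eqref{eq:p1}, $\beta$ increases with $\kappa$ on $(0,\kappa_0]$ and is below $0.09$ at $\kappa_0$, while $\beta^2T\ge4\kappa T\ge8$. For \eqref{eq:p2}, use $A\le2\kappa T$, $1/\theta\le1.26\kappa^{-1/3}$, $\epsilon\ge8\kappa^{3/8}\ge16\kappa^{2/3}$ and $\frac38>\frac13+\frac1{25}$. For \eqref{eq:p3}, put $u=\ln(1/\kappa)\ge32$. The left side is at most $3.2(1+u)\kappa^{1/3}T$, the right side is at least $4\sqrt u\,\kappa^{1/4}T$, and $0.8(1+u)e^{-u/12}\le2\le\sqrt u$.

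\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

If $\kappa>\kappa_0$, both claims follow from $\regret^*_T\le T\le C\kappa^{1/3+1/25}T$. We assume $\kappa\le\kappa_0$ from now on.

\subsection{The optimistic subroutine}

In a call of \textsc{Optimist}, let $x_t\in F$ be the average of $\mu(a)-s$ over the joint actions of its first $t$ rounds. Let $\bar x_t$ be the average of $r-s$ over the same rounds. Put $\epsilon_t=\epsilon\max\{1,N/t\}$.

\begin{lemma}[Guarantee of \textsc{Optimist}]
\label{lem:optimist}
Conditionally on the history before a call of \textsc{Optimist}$(\Phi)$, with probability at least $1-\kappa^{4\ell}$,
\[
\Phi(x_t+\epsilon_t\one)\ge\max_F\Phi\quad\text{and}\quad\|\bar x_t-x_t\|_\infty\le\epsilon_t\qquad\text{for all }t\ge1 .
\]
In this event we say that the call \emph{succeeds}.
\end{lemma}

\begin{proof}
We let the call run forever. Put $\zeta=\epsilon/8$ and $\Gamma=\zeta B=2\ell\ln(1/\kappa)\ge1$. We have $\zeta\ge\kappa^{3/8}$ and $\epsilon^2N\ge\beta^8T=256A\ell\ln^2(1/\kappa)$. Hence
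\begin{equation}
\label{eq:AB}
9AB\ln(1/\zeta)\le54A\ell\ln^2(1/\kappa)/\epsilon\le\epsilon N/2 .
\end{equation}

\emph{The good event.} Let $D^i_k(a)$ be the sum of the first $k$ centered rewards of player $i$ at $a$, and let
\[
Z(a)=\max_i\sup_{k\ge0}\bigl(|D_k^i(a)|-\zeta k\bigr)\ge0 .
\]
The $Z(a)$ are independent, and $\Prob(Z(a)>w)\le4e^{-8\zeta w}$ by Fact \ref{fact:hoeffding}. Thus $\E e^{4\zeta Z(a)}\le\int_0^\infty\min\{1,4/w^2\}\,dw=4$, and Markov's inequality gives
\[
\Prob\Bigl(\sum_aZ(a)>AB\Bigr)\le(4e^{-4\Gamma})^A\le4e^{-4\Gamma}.
\]
Fix a maximizer of $\Phi$ on $F$ and write it as a mixture of at most three joint actions. Outside an event of probability at most $12e^{-8\Gamma}+4e^{-4\Gamma}\le e^{-2\Gamma}=\kappa^{4\ell}$, these joint actions have $Z(a)\le B$, and also $\sum_aZ(a)\le AB$. Assume that both properties hold. Then $t\|\bar x_t-x_t\|_\infty\le\zeta t+AB\le t\epsilon_t$ by \eqref{eq:AB}, which is the second claim.

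\emph{Optimism.} Let $\hat\mu_j$ and $\pi_j$ be the estimates and the distribution in iteration $j$ of the loop, and put $y_j=\sum_a\pi_j(a)\hat\mu_j(a)-s$. For the joint actions fixed above, $\hat\mu_j(a)\ge\mu(a)$. Hence $\Phi(y_j)\ge\max_F\Phi$ for every $j$, and by concavity
\begin{equation}
\label{eq:optimism}
\Phi\Bigl(\frac1t\sum_{j\le t}y_j\Bigr)\ge\max_F\Phi .
\end{equation}

\emph{Total overestimation.} Let $K_j$ be the counts at the start of iteration $j$, and let $W_j=\pi_1+\dots+\pi_j$. Between iterations the algorithm maintains $W\le K\le W+1$, so $W_j(a)\le K_j(a)+1\le2K_j(a)$. With $Y(a)=B+Z(a)$,
\[
\hat\mu_j^i(a)-\mu^i(a)\le2\zeta+\min\Bigl\{1,\frac{Y(a)}{K_j(a)}\Bigr\}
\le2\zeta+\frac{2Y(a)}{Y(a)+K_j(a)}\le2\zeta+\frac{4Y(a)}{2Y(a)+W_j(a)} .
\]
Comparison with an integral, followed by the inequality $\ln(1+w)\le\zeta w+\ln(1/\zeta)$, gives
\[
\sum_{j\le t}\frac{4Y(a)\pi_j(a)}{2Y(a)+W_j(a)}\le4Y(a)\ln\Bigl(1+\frac{W_t(a)}{2Y(a)}\Bigr)\le2\zeta W_t(a)+4Y(a)\ln(1/\zeta).
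\]
Since $\sum_aW_t(a)=t$ and $\sum_aY(a)\le2AB$, we obtain
\[
\sum_{j\le t}y_j^i\le\sum_aW_t(a)\mu^i(a)-ts^i+4\zeta t+8AB\ln(1/\zeta).
\]

\emph{From iterations to rounds.} After $t$ iterations the counts $K$ have total between $t$ and $t+A$. Let $K'$ be the counts of the first $t$ rounds. The vectors $K-K'$ and $K-W_t$ are nonnegative and have the same total, which is at most $A$. Hence $|\sum_a(K'(a)-W_t(a))\mu^i(a)|\le A$. With \eqref{eq:AB}, this yields
\[
\sum_{j\le t}y^i_j\le tx_t^i+\epsilon t/2+9AB\ln(1/\zeta)\le t(x_t^i+\epsilon_t).
\]
The first claim follows from \eqref{eq:optimism} and the monotonicity of $\Phi$.
\end{proof}

\subsection{The outcome of the pilot}

Suppose that the pilot succeeds. Let $x=x_N$ be its mean advantage and $L$ the floor computed from it. Put
\[
\Delta=g-\min x\ge0,\qquad S=\max x-h .
\]
We have $\Phi_\lambda(x)\ge\Phi_\lambda(v)-2\epsilon$ and $\|\bar x-x\|_\infty\le\epsilon$. Proposition \ref{prop:near}(a) therefore gives
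\begin{equation}
\label{eq:pilot}
\Delta\le2\epsilon+\lambda S\le2\epsilon+\lambda,\qquad L\le\min x\le g,\qquad g-L\le\Delta+2\epsilon\le4\epsilon+\lambda S\le2\lambda .
\end{equation}
We distinguish three cases, all determined by the end of the pilot:
\begin{center}
\textbf{Case 0:} no test is run.\quad \textbf{Case 1:} a test is run and $S\le4\beta$.\quad \textbf{Case 2:} a test is run and $S>4\beta$.
\end{center}
In Cases 1 and 2 we relabel the players so that $\bar x^1<\bar x^2$.

\begin{lemma}[The test is either unnecessary or prepaid]
\label{lem:dichotomy}
Suppose that the pilot succeeds.
\begin{itemize}
\item In Case 0, $g-L\le10\epsilon$.
\item In Case 1, $\max_a\mu^1(a)-s^1=g\le L+8\epsilon$.
\item In Case 2, $x-v=(-\Delta,S)$. If the advance succeeds, the total loss of player 2 during the advance is at most $-2N$.
\end{itemize}
\end{lemma}

\begin{proof}
In Case 0, $h\ge g\ge\min x$ gives $S\le\max x-\min x\le5\beta+2\epsilon\le6\beta$. The claim follows from \eqref{eq:pilot} and $\lambda\beta=\epsilon$.

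In Cases 1 and 2, $x^2-x^1>5\beta-2\epsilon>0$. Hence $x^1=g-\Delta$ and
\begin{equation}
\label{eq:rich}
x^2-g>5\beta-4\epsilon-\lambda\ge4\beta .
\end{equation}
If $v^2<v^1$, Proposition \ref{prop:ebs}(a) would give $x^2\le g$. So $v=(g,h)$ and $x-v=(-\Delta,S)$.

In Case 1, $x^2-h\le4\beta$, and \eqref{eq:rich} implies $h>g$. By Proposition \ref{prop:ebs}(a), $g$ is the largest first coordinate in $F$. By \eqref{eq:pilot}, $g-L\le8\epsilon$.

In Case 2, let $y\in F$ be the mean advantage over the whole advance, and write $y-v=(p,q)$. Since $\min x\ge L$ and $N'\ge N$, success of the advance gives $y^1+y^2+2\epsilon\ge\Psi_L(x)=x^1+x^2$. Thus
\[
p+q\ge S-\Delta-2\epsilon\ge(1-\lambda)S-4\epsilon>0 ,
\]
and in particular $S>\Delta$. If $p>0$, the point $(\Delta y+px)/(\Delta+p)$ lies in $F$ and differs from $v$ by
\[
\Bigl(0,\ \frac{\Delta(p+q)+p(S-\Delta)}{\Delta+p}\Bigr).
\]
The second coordinate is positive, which contradicts the Pareto optimality of $v$. Hence $p\le0$ and $q\ge(1-\lambda)S-4\epsilon$. The realized average advantage of player 2 therefore exceeds $v^2$ by at least $(1-\lambda)S-5\epsilon\ge3\beta$. Finally, $3\beta N'\ge3\beta^2T\ge2N$.
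\end{proof}

\subsection{The sequential test}

Put $\gap(a)=\max_{a'}\mu^1(a')-\mu^1(a)$ and $G=\max\{0,\,g-L-8\epsilon\}$. The increments of the test are $X_t=r_t^1-s^1-L-8\epsilon-\theta/2$. They lie in a fixed interval of length one. Since $s^1+L\le1$, they are at least $-2$. The running sum for a joint action thus never falls below $-b-2$. Numbering rounds from the start of the test, we get
\begin{equation}
\label{eq:testsum}
\sum_{j\le t}X_j\ge-A(b+2)\qquad\text{for every finite }t\le\tau .
\end{equation}

\begin{lemma}[Length and error probability of the test]
\label{lem:test}
Condition on a history up to the start of the test in which the pilot succeeded. In Case 1,
\begin{equation}
\label{eq:wald}
\E\tau\le\sum_a\frac{b+2}{\theta/2+\gap(a)}\le\frac{A\ell}{2\theta^2}+\epsilon T .
\end{equation}
Also in Case 1, for any $\alpha\in(0,1)$ and $w>0$, with probability at least $1-e^{-w}$,
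\begin{equation}
\label{eq:tautail}
\tau\le\frac1{1-\alpha}\Bigl(\frac{A\ell}{2\theta^2}+\frac{4A}\theta+\frac{w}{2\alpha\theta^2}\Bigr),
\end{equation}
and consequently $\Prob(\tau>N)\le\kappa^{4\ell}$. In Case 2,
\begin{equation}
\label{eq:miss}
\Prob(\tau<\infty)\le e^{-\ell(2G/\theta-1)} .
\end{equation}
\end{lemma}

\begin{proof}
In Case 1, Lemma \ref{lem:dichotomy} shows that the increments for $a$ have mean at most $-\theta/2-\gap(a)$. Their stopped sum is at least $-b-2$. Wald's identity, applied to truncated stopping times, bounds the expected number of plays of $a$ by $(b+2)/(\theta/2+\gap(a))$. With \eqref{eq:p2} this proves \eqref{eq:wald}.

Let $Q_t$ be the martingale obtained by centering the $X_t$ and stopping at $\tau$. By \eqref{eq:testsum}, $Q_t\ge\theta t/2-A(b+2)$ for $t\le\tau$. By Fact \ref{fact:hoeffding}, with probability at least $1-e^{-w}$ we have $Q_t\le\alpha\theta t/2+w/(4\alpha\theta)$ for all $t$. Together these give \eqref{eq:tautail}. Now take $\alpha=\frac12$ and $w=4\ell\ln(1/\kappa)\le A\ell\ln(1/\kappa)$. The right side of \eqref{eq:tautail} is then at most $(A\ell/\theta^2)(1+16\theta+2\ln(1/\kappa))$, which is at most $N$ by \eqref{eq:p1} and \eqref{eq:p3}.

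In Case 2 we may assume $G>\theta/2$, since \eqref{eq:miss} is trivial otherwise. As $v^1=g$, some $a$ has $\mu^1(a)-s^1\ge g$. Its increments have mean at least $G-\theta/2$. By Fact \ref{fact:hoeffding}, their sum ever reaches $-b$ with probability at most $e^{-8b(G-\theta/2)}=e^{-\ell(2G/\theta-1)}$. The test cannot finish unless this happens.
\end{proof}

\subsection{Regret decomposition}

Define $H=\tau$ in Case 1 and $H=GT\,\Id\{\tau<\infty\}$ in Case 2. Put $H=0$ in Case 0 and whenever the pilot fails.

\begin{lemma}[Reduction to the test]
\label{lem:master}
With probability at least $1-\kappa e^{-\ell}$,
\[
\regret^*_T\le2N_0+T\|s-\SV\|_1+23\epsilon T+H .
\]
\end{lemma}

\begin{proof}
We exclude the failure of any of the at most four calls of \textsc{Optimist}, and the event that $\tau>N$ in Case 1. By Lemmas \ref{lem:optimist} and \ref{lem:test}, the excluded probability is at most $5\kappa^{4\ell}$. This is at most $\kappa e^{-\ell}$, because $\kappa^{2\ell}\le\kappa$ and $5(e\kappa^2)^\ell\le1$.

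The first stage contributes at most $2N_0$ to the regret. By Proposition \ref{prop:ebs}(b), replacing $\VEg$ by $\Eg(s)$ in the other rounds up to $T$ changes the regret by at most $T\|s-\SV\|_1$. It remains to bound the cumulative losses. Recall that $t\epsilon_t=\epsilon\max\{t,N\}$.

\emph{Pilot.} Apply Proposition \ref{prop:near}(a) to $x_t$ with $\xi=2\epsilon_t$. The loss of either player over the first $t\le N$ rounds is at most
\[
t(\lambda+2\epsilon_t/\lambda+\epsilon_t)\le(\lambda+2\beta+\epsilon)N\le4\epsilon T .
\]

\emph{Advance.} By Proposition \ref{prop:near}(b) with $\xi=\epsilon_t$, and by \eqref{eq:pilot}, the cost to either player is at most $(g-L+3\epsilon)N'\le(2\lambda+3\epsilon)N'\le3\epsilon T$.

\emph{Test and rerun, player 1.} The loss in a test round is at most $g-L-X_t$. By \eqref{eq:testsum}, the test costs at most $2\lambda N+A(b+2)\le2\epsilon T$. During a rerun, $\min\bar x_t\ge g-2\epsilon_t$, so the rerun costs at most $2\epsilon N\le\epsilon T$.

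\emph{Test and rerun, player 2.} In Case 1 there is no rerun, and the test costs at most $\tau=H$. In Case 2 the test and the rerun last at most $2N$ rounds together. They start after the advance is complete, so by Lemma \ref{lem:dichotomy} the total loss since the start of the advance stays nonpositive throughout them.

\emph{Final stage.} Let $L_f$ be the floor used here. After a rerun, Lemma \ref{lem:optimist} gives $g-3\epsilon\le L_f\le g$. Otherwise $L_f=L\le g$. In Cases 0 and 1 we then have $g-L\le10\epsilon$. In Case 2 without a rerun the test has finished, so $(g-L)T\le8\epsilon T+H$. By Proposition \ref{prop:near}(b), the final stage costs at most $(g-L_f+3\epsilon)T$. This is at most $13\epsilon T$ in Cases 0 and 1, and at most $13\epsilon T+H$ in Case 2.

In each case $H$ is charged at most once, and the other terms sum to at most $23\epsilon T$.
\end{proof}

\subsection{Combining the bounds}

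Put $U=((m+n)\ell)^{1/3}T^{2/3}=(1/m+1/n)^{1/3}(A\ell)^{1/3}T^{2/3}$, so that $U\le N_0\le2U$. Lemma \ref{lem:maximin} in Appendix \ref{app:maximin} gives
\begin{equation}
\label{eq:stage0}
\Prob\bigl(2N_0+T\|s-\SV\|_1>40zU\bigr)\le e^{-\ell z}\qquad\text{for every }z\ge1 .
\end{equation}
By \eqref{eq:p2}, $U+\epsilon T\le C\omega(A\ell)^{1/3}T^{2/3}$.

\paragraph{Part (a)}
The tuning gives
\begin{equation}
\label{eq:balance}
\frac{A\ell}{2\theta^2}=\frac{A}{4\theta^2}=\frac{\theta T}{\sqrt e}=\Bigl(\frac{AT^2}{4e}\Bigr)^{1/3}.
\end{equation}
In Case 1, \eqref{eq:wald} bounds the conditional mean of $H$ by this quantity plus $\epsilon T$. In Case 2, \eqref{eq:miss} bounds it by $TGe^{1/2-G/\theta}$. This expression is largest at $G=\theta$, where it equals $\theta T/\sqrt e$. Hence $\E H\le(AT^2/(4e))^{1/3}+\epsilon T$. The event excluded in Lemma \ref{lem:master} contributes at most $\kappa T\le\epsilon T$ to the expected regret. Integrating \eqref{eq:stage0}, we conclude that
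\begin{equation}
\label{eq:expected}
\E\regret^*_T\le CU+24\epsilon T+\E H ,
\end{equation}
which proves part (a).

\paragraph{Part (b)}
Now $A\ell/(2\theta^2)=\theta T$. Let $z\ge1$ and $\alpha=A^{-1/2}\le\frac12$. In Case 1, \eqref{eq:tautail} with $w=\ell z$ shows that, with conditional probability at least $1-e^{-\ell z}$,
\[
H\le\frac{1+\alpha z}{1-\alpha}\,\theta T+2\epsilon T\le z\bigl((1+4\alpha)\theta T+2\epsilon T\bigr).
\]
In Case 2, if $G\le z\theta$ then $H\le z\theta T$. If $G>z\theta$, then \eqref{eq:miss} shows that $H>0$ has conditional probability at most $e^{-\ell(2z-1)}\le e^{-\ell z}$. Also $\alpha\le\frac12(1/m+1/n)\le\omega$. Lemma \ref{lem:master} and \eqref{eq:stage0} now give, for every $z\ge1$,
\begin{equation}
\label{eq:fulltail}
\Prob\Bigl(\regret^*_T>z\,(2^{-1/3}+C\omega)(A\ell)^{1/3}T^{2/3}\Bigr)\le2e^{-\ell z}+\kappa e^{-\ell}.
\end{equation}
Taking $z=1$ proves part (b). \qed

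\section{Proofs of Theorems \ref{thm:anytime} and \ref{thm:fixed}}
\label{app:consequences}

\begin{proof}[Proof of Theorem \ref{thm:anytime}]
Run $j\ge0$ has horizon $2^j$ and parameter $\kappa_j=A\ell2^{-j}$. Round $T$ belongs to run $J=\lfloor\log_2T\rfloor$. The quantity $\regret^*_T$ is at most the sum of the running maxima of the regret in runs $0,\dots,J$.

A run with $\kappa_j>\kappa_0$ contributes at most $2^j\le\kappa_0^{-1/3}(A\ell)^{1/3}2^{2j/3}$. In the other runs $\omega\le2$. For tuning (a), the claim follows by summing Theorem \ref{thm:upper}(a) over the runs.

For tuning (b), apply \eqref{eq:fulltail} with $z=1+J-j$ to each run with $\kappa_j\le\kappa_0$. Since $e^{-\ell}\le\frac14$, the total failure probability is at most $2\sum_{z=1}^\infty e^{-\ell z}+2\kappa_0e^{-\ell}\le4e^{-\ell}=\delta$. Otherwise
\[
\regret^*_T\le C(A\ell)^{1/3}\sum_{j=0}^J(1+J-j)2^{2j/3}\le C(A\ell)^{1/3}T^{2/3}.\qedhere
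\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The Pareto frontier of $\cC$ is a point or a path of finitely many segments, each with a finite negative slope. So there is $\sigma>0$, depending only on the game, such that
\[
y^{-i}-\tilde y^{-i}\ge\sigma(\tilde y^i-y^i)
\]
whenever $y$ and $\tilde y$ are Pareto optimal and $\tilde y^i>y^i$. The inequality extends to every $\tilde y\in\cC$ with $\tilde y^i>y^i$, by passing to a Pareto optimal point that dominates $\tilde y$.

In Case 2 this gives $\Delta\ge\sigma S$, whatever $s$ is. But \eqref{eq:pilot} and $\lambda S>4\epsilon$ give $\Delta\le2\lambda S$. Since $\lambda\to0$ as $T\to\infty$, Case 2 cannot occur for large $T$.

In Case 1, at most $k$ joint actions have zero gap, and the other gaps are bounded below by a positive constant depending on the game. By \eqref{eq:wald} and \eqref{eq:balance},
\[
\E H\le\frac{k}{4\theta^2}+O(1/\theta)=\frac kA\Bigl(\frac{AT^2}{4e}\Bigr)^{1/3}+O(T^{1/3}),
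\]
where the $O$-terms depend on the game. The theorem follows from \eqref{eq:expected}, because $\epsilon T=o(T^{2/3})$.
\end{proof}

\section{On the Egalitarian Bargaining solution}
\label{app:ebs}

\begin{proof}[Proof of Proposition \ref{prop:ebs}]
Take any point that satisfies the definition of $\Eg(s)$. A point dominating it would be strictly better in the lexicographic order, so it is Pareto optimal. If $v^i<v^{-i}$ and $x^i>v^i$, a small step from $v$ towards $x$ increases the smaller coordinate. This is impossible, which proves (a).

Let $y\ne\tilde y$ satisfy the definitions of $\Eg(s)$ and $\Eg(\tilde s)$, respectively. Both are Pareto optimal, so after relabeling $\tilde y^1>y^1$ and $\tilde y^2<y^2$. Part (a), applied at $s$ and then at $\tilde s$, gives
\[
y^1-s^1\ge y^2-s^2,\qquad \tilde y^2-\tilde s^2\ge\tilde y^1-\tilde s^1 .
\]
Adding these inequalities yields
\[
\|y-\tilde y\|_1=(\tilde y^1-y^1)+(y^2-\tilde y^2)\le(\tilde s^1-s^1)+(s^2-\tilde s^2)\le\|s-\tilde s\|_1 .
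\]
This proves (b). Taking $\tilde s=s$ proves uniqueness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:near}]
(a) The first displayed inequality is a rearrangement of the hypothesis. The second holds because $x\le v+\one$. If $v^i=g$, they give $v^i-x^i\le\xi+\lambda\le\lambda+\xi/\lambda$. If $v^i>g$, then $x^{-i}\le v^{-i}$ by Proposition \ref{prop:ebs}(a), while
\[
x^{-i}+\lambda x^i\ge\Phi_\lambda(x)\ge v^{-i}+\lambda v^i-\xi .
\]
Hence $v^i-x^i\le\xi/\lambda$.

(b) Since $L\le g$, the value $\Psi_L(v)=v^1+v^2$ is finite. So $\min x\ge L-\xi$ and $x^1+x^2\ge v^1+v^2-2\xi$. The first inequality gives the claim when $v^i=g$. When $v^i>g$, we again have $x^{-i}\le v^{-i}$, and the second gives $v^i-x^i\le2\xi$.
\end{proof}

\section{Accuracy of the maximin estimates}
\label{app:maximin}

The next lemma combines arguments from \cite{audibert,neu,freund}. We give the proof because we need a bound with no logarithm of the number of actions.

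\begin{lemma}
\label{lem:maximin}
Let $\kappa\le\kappa_0$ and $z\ge1$. With probability at least $1-e^{-\ell z}$, we have $\|s-\SV\|_1\le36z\sqrt{(m+n)\ell/N_0}$.
\end{lemma}

\begin{proof}
Consider one player, with $k$ actions, in one of the two zero-sum games. Fix a mixed action $p^*$. Let $\bar c_t(j)$ be the mean loss of action $j$ given the history before round $t$. We have $\eta\le1$, and $\gamma\le1$ because $N_0\ge\ell$.

The function $\mathcal D$ is the Bregman divergence of $-2\sum_j\sqrt{p(j)}$. The update $p_{t+1}$ is the Bregman projection onto the simplex of $\tilde p(j)=p_t(j)/(1+u_j)^2$, where $u_j=\eta\sqrt{p_t(j)}\,\hat c_t(j)\ge0$. The three-point identity and the projection inequality give
\[
\eta\langle p_t-p^*,\hat c_t\rangle\le\mathcal D(p^*,p_t)-\mathcal D(p^*,p_{t+1})+\mathcal D(p_t,\tilde p).
\]
Since $p_t(j)\hat c_t(j)\le1$,
\[
\mathcal D(p_t,\tilde p)=\sum_j\sqrt{p_t(j)}\,\frac{u_j^2}{1+u_j}\le\eta^2\sum_j\sqrt{p_t(j)}\,\hat c_t(j).
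\]
Moreover $\mathcal D(p^*,p_1)\le2\sqrt k$ and $c_t=\sum_j(p_t(j)+\gamma)\hat c_t(j)$. Summing over $t$ gives
\begin{equation}
\label{eq:omd}
\sum_tc_t\le\frac{2\sqrt k}\eta+3\sum_t\langle f_t,\hat c_t\rangle,\qquad f_t(j)=\frac{p^*(j)+\eta\sqrt{p_t(j)}+\gamma}{3}\in[0,1].
\end{equation}

The weights $f_t$ are determined before round $t$. With $u=\gamma f_t(j_t)c_t/p_t(j_t)$, we have $\gamma\langle f_t,\hat c_t\rangle\le u/(1+u)\le\ln(1+u)$. The conditional mean of $\exp(\gamma\langle f_t,\hat c_t\rangle)$ is therefore at most $1+\gamma\langle f_t,\bar c_t\rangle\le\exp(\gamma\langle f_t,\bar c_t\rangle)$. By Markov's inequality, $\sum_t\langle f_t,\hat c_t-\bar c_t\rangle\le4\ell z/\gamma$ outside an event of probability at most $e^{-4\ell z}\le e^{-\ell z}/4$. Substituting in \eqref{eq:omd} and using $\ell\ge\frac12$, we get
\[
\sum_t\bigl(c_t-\langle p^*,\bar c_t\rangle\bigr)\le\frac{2\sqrt k}\eta+\eta\sqrt k\,N_0+\gamma kN_0+\frac{12\ell z}\gamma\le18z\sqrt{k\ell N_0}.
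\]

In the game that estimates $\SV^i$, apply this to player $i$ with $p^*$ a maximin mixed action, so that $\langle p^*,\bar c_t\rangle\le1-\SV^i$. By the minimax theorem, player $-i$ has a mixed action $p^*$ with $\langle p^*,\bar c_t\rangle\le\SV^i$, and we apply the bound to that player too. Together these give $|s^i-\SV^i|\le18z\sqrt{(m+n)\ell/N_0}$. A union bound over the four applications completes the proof.
\end{proof}

\section{Proof of the lower bounds in Theorem \ref{thm:lower}}
\label{app:lower}

We use the games of Example \ref{ex:hard}, so here $\theta$ is the parameter of that example. The subscripts $0$ and $a$ refer to $M_0$ and $M_a$. Let $T_a$ be the number of plays of $a$, and let $X=\sum_{a\ne a_*}T_a$. In $M_0$ the regret of player 2 is exactly $X$. In $M_a$ the regret of player 1 is
\begin{equation}
\label{eq:altregret}
\frac{\theta T}{1+\theta}-Q,\qquad\text{where }Q=\sum_{t\le T}\bigl(r_t^1-\tfrac12\bigr).
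\end{equation}
We have $\kl(\frac12,\frac12+\theta)=-\frac12\ln(1-4\theta^2)\le2\theta^2/(1-4\theta^2)$. By Fact \ref{fact:kl}, every algorithm and every statistic $Z\in[0,1]$ satisfy
\begin{equation}
\label{eq:info}
\kl(\E_0Z,\E_aZ)\le\frac{2\theta^2}{1-4\theta^2}\,\E_0T_a .
\end{equation}

\paragraph{Part (a)}
Suppose that an algorithm has expected regret at most $R>0$ in every game, and put $\rho=R/T$. Assume $\rho\le\frac1{10}$ and choose $\theta=\sqrt e\,\rho$. Since $\E_0X\le R$, some $a\ne a_*$ has $\E_0T_a\le R/(A-1)$. Put $p=\E_0T_a/T\le\rho$ and $q=\E_aT_a/T$.

We have $\E_aQ=\theta qT$, so \eqref{eq:altregret} gives $\rho\ge\theta(1-\theta-q)$. Equivalently, $1-q\le e^{-1/2}+\theta$, and the right side is less than $1$. With $\mathrm{ent}$ denoting the binary entropy,
\[
\kl(p,q)\ge(1-p)\ln\frac1{1-q}-\mathrm{ent}(p)\ge(1-\rho)\ln\frac1{e^{-1/2}+\sqrt e\,\rho}-\mathrm{ent}(\rho)=:\varphi(\rho).
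\]
Inequality \eqref{eq:info} with $Z=T_a/T$ now yields
\[
\rho^3\ge2\varphi(\rho)(1-4e\rho^2)\,\frac{A-1}{4eT}.
\]
The factor $2\varphi(\rho)(1-4e\rho^2)$ depends only on $\rho$ and tends to $1$ as $\rho\to0$. So for every $\alpha\in(0,1)$ there is $\rho_\alpha\in(0,\frac1{10}]$, depending only on $\alpha$, such that in all cases
\[
R\ge\min\Bigl\{\rho_\alpha T,\ \Bigl((1-\alpha)\frac{(A-1)T^2}{4e}\Bigr)^{1/3}\Bigr\}.
\]
Taking $\alpha=\frac12$ gives the first claim. For fixed $\alpha$, the second term is the minimum once $T/A$ is large. This gives the second claim.

\paragraph{Part (b)}
Suppose that an algorithm has $\Prob(\regret_T>R)\le\delta\le\frac18$ in every game, where $R>0$. Fix $\alpha\in(0,\frac18]$ and assume $R\le\alpha T/8$. Put
\[
\nu=\min\{R,\sqrt{R/\alpha}\},\qquad \theta=(1+\alpha)\frac{R+\nu}T<\alpha,\qquad \mathcal G=\{X\le R,\ Q\le\nu\}.
\]
On $\mathcal G$, the quantity \eqref{eq:altregret} exceeds $R$. Hence $\Prob_a(\mathcal G)\le\delta$ for every $a\ne a_*$.

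Modify the algorithm as follows. When it is about to make its $(\lfloor R\rfloor+1)$-th play outside $a_*$, it raises a flag and plays $a_*$ from then on. In every game, $\mathcal G$ has the same probability as the event that the modified algorithm raises no flag and ends with $Q\le\nu$.

In $M_0$ the flag has probability at most $\delta$. For the modified algorithm in $M_0$, $Q$ is a martingale sum with variance at most $R/4$, and $Q\le R/2$ always. By Chebyshev's inequality, $Q>\nu$ has probability at most $\alpha/4$. Thus $\Prob_0(\mathcal G)\ge1-\delta-\alpha/4$.

The modified algorithm has $\E_0T_a\le R/(A-1)$ for some $a\ne a_*$. Apply \eqref{eq:info} to it, and use $\kl(p,q)\ge p\ln(1/q)-\ln2$ and $4\theta^2\le\alpha$. This gives
\begin{equation}
\label{eq:hplower}
R(R+\nu)^2\ge\psi\,\frac{(A-1)T^2\ln(1/\delta)}2,\qquad
\psi=\frac{1-\alpha}{(1+\alpha)^2}\Bigl(1-\delta-\frac\alpha4-\frac{\ln2}{\ln(1/\delta)}\Bigr)\ge\frac13 .
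\end{equation}
Since $\nu\le R$, it follows that $R^3\ge(A-1)T^2\ln(1/\delta)/24$. With $\alpha=\frac18$, either this holds or $R>T/64$, which proves the first claim.

For the second claim, fix $\alpha$ and let $\delta\to0$ and $T/(A\ln(1/\delta))\to\infty$. Any $R>\alpha T/8$ eventually exceeds the claimed bound. For $R\le\alpha T/8$, the last paragraph shows that $R\to\infty$, so $\nu/R\to0$. By \eqref{eq:hplower},
\[
R^3\ge(1-o(1))\,\frac{(1-\alpha)(1-\alpha/4)}{(1+\alpha)^2}\cdot\frac{(A-1)T^2\ln(1/\delta)}2 .
\]
Letting $\alpha\to0$ completes the proof. \qed

\section{Previously known results}

\begin{fact}[Maximal form of Hoeffding's inequality \cite{hoeffding}]
\label{fact:hoeffding}
Let $(Q_t)$ be a martingale with $Q_0=0$, each of whose increments lies, given the past, in an interval of length one. For all $\zeta,w>0$,
\[
\Prob(\exists t:\ Q_t\ge\zeta t+w)\le e^{-8\zeta w}.
\]
\end{fact}
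By Hoeffding's lemma, $\exp(8\zeta(Q_t-\zeta t))$ is a supermartingale, and the statement is Ville's maximal inequality for it.

\begin{fact}[Change of measure for bandits \cite{garivier}]
\label{fact:kl}
Let an algorithm play $T$ rounds of two bandit problems with reward distributions $(P_a)$ and $(P'_a)$, and let $\E$ and $\E'$ be the corresponding expectations. Let $T_a$ be the number of plays of $a$. For every function $Z\in[0,1]$ of the history and the algorithm's internal randomness,
\[
\kl(\E Z,\E'Z)\le\sum_a\E[T_a]\,\mathrm{KL}(P_a\,\|\,P'_a),
\]
where $\kl(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$.
\end{fact}

\end{document}
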